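\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bK}{\bm{K}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}

\title{An elementary proof of a general norm bound\\ for empirical kernel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of Kaushik, Romberg and Muthukumar on the expected operator norm of a random kernel matrix in terms of its correlation matrix. Earlier proofs decouple the sample and then invoke a matrix concentration theorem. Our proof needs neither step. It adds the columns of the upper triangular part one at a time, and controls each addition by comparing a trace with a scalar binomial expansion. The argument takes about a page, uses only the spectral theorem and classical scalar inequalities, and applies to every symmetric square-integrable kernel. It yields the original bound with explicit constants and smaller logarithmic factors.
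\end{abstract}

\section{Introduction}
The analysis of a kernel method on high-dimensional data usually begins by replacing the empirical kernel matrix with a simpler one. For an inner-product kernel and $n$ samples in dimension $d$, the replacement is, up to a multiple of the identity, an affine kernel matrix when $n\asymp d$ \cite{elkaroui} and a low-degree polynomial kernel matrix when $n\asymp d^q$ \cite{gmmm}. The error is again a kernel matrix. Its operator norm is difficult to estimate because its $n^2$ entries are functions of only $n$ independent samples.

Kaushik, Romberg and Muthukumar \cite[Theorem 1]{krm} proved a general bound for this purpose. It controls the norm of $\bK=(k(x_i,x_j))_{i,j}$ by scalar statistics of $k$ and by the \emph{correlation matrix} $\bG$, whose entries are $G_{ij}=\E_z[k(x_i,z)k(z,x_j)]$. Their proof and its later refinements \cite{mm,fz} rest on two results: a decoupling inequality, which produces independent summands, and a concentration theorem for sums of independent random matrices.

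The goal of this paper is to prove the bound without either result. Two observations make this possible. First, once the earlier samples are fixed, the $j$-th column of the \emph{strictly upper triangular} part of $\bK$ depends only on $x_j$, and its second moment matrix is a corner of $\bG$. This makes decoupling unnecessary. Second, each column changes the Gram matrix by a rank-one term, and the trace of a product containing rank-one factors splits into a product of scalars. This makes non-commutative inequalities unnecessary.

\paragraph{Contributions:} The first item below is the main one. The other two are short complements, and the main proof does not depend on them.

\textbf{(1)} Theorem~\ref{thm:upper} contains \cite[Theorem 1]{krm} in full, and its proof cites no result from random matrix theory. The core is a deterministic inequality, of which we take the expectation. No independent copy, random signs, truncation or tail integration is involved, even for heavy-tailed kernels.

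\textbf{(2)} Theorem~\ref{thm:lower} shows that the second-moment estimate we prove is sharp up to constants and one factor of $\log n$ in one of its two terms.

\textbf{(3)} Corollary~\ref{cor:gegenbauer} illustrates the estimate on Gegenbauer kernels.

\subsection{Related work}
\paragraph{Decoupling and kernel matrices:}
The proof in \cite{krm} combines de la Pe\~na's decoupling inequality \cite{delapena} with a moment bound for centered independent sums \cite{cgt,tropp16}, and then estimates a mean, a matrix variance and a largest summand. The simplest proof we know of, and the closest earlier work, is that of Mao and Muthukumar \cite[Section 6.2]{mm}. They decouple in the same way and apply \cite[Theorem 5.1]{tropp16} to the Gram matrix of the resulting independent columns. That theorem is in turn proved by symmetrization, the non-commutative Khintchine inequality and the solution of a quadratic inequality. Fernandez and Zhu \cite{fz} treat the decoupled Gram matrix with the matrix Chernoff inequality, which rests on Lieb's theorem or the Golden--Thompson inequality and needs bounded summands. Earlier, Mei, Misiakiewicz and Montanari \cite{mmm} decoupled by a random partition and used a bound for independent rows, following \cite{vershynin}.

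The idea of passing to a Gram matrix comes from these works. The improvement in logarithmic factors that it brings also appears in \cite{mm,fz}, and we do not claim it as new. Our contribution is that the decoupling inequality and the whole proof of the matrix concentration theorem can be replaced by the three elementary steps \eqref{eq:one}--\eqref{eq:mean} below.

\paragraph{Sums of rank-one matrices:}
For independent vectors, estimates of this type go back to Rudelson \cite{rudelson}. Oliveira \cite{oliveira} gave a proof through the Golden--Thompson inequality, and Tropp \cite{tropp16} gave an elementary account of the Khintchine route. Following a spectral potential along rank-one updates is the method of \cite{bss,sv}, where the potential is the trace of a resolvent. The expansion in our first step is closest to that of Boedihardjo \cite{boedihardjo}. He compares trace moments of bounded independent positive semi-definite sums with scalar moments, using the matrix H\"older and Araki--Lieb--Thirring inequalities. In rank one, Jensen's inequality is enough.

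\paragraph{Martingales and pathwise inequalities:}
Ordering the terms of a U-statistic by their larger index is a classical device (see, e.g., \cite{hall}), and tail bounds for adapted matrix sequences are available through Lieb's theorem \cite{tropp11}. Rakhlin and Sridharan \cite{rs} developed the principle of deriving martingale bounds from deterministic regret inequalities. Our inequality \eqref{eq:all} is of that kind: it resembles the regret bound for matrix multiplicative weights \cite{ak}, with a power in place of the exponential. Its expectation is a matrix analogue of the Rosenthal--Burkholder inequality for nonnegative adapted sums \cite{burkholder}, and the two-case estimate of $(\mu+r)^p-\mu^p$ used below is a standard step in proofs of such scalar inequalities.

\subsection{Notation}
Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean norm or the operator norm. The $\ell_p$ norm of a vector is $\|\cdot\|_p$. Powers are taken before traces, and logarithms are natural. The symbol $\E_x$ means integration over $x$ with all other variables held fixed. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

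\section{Main result}
Let $z,x_1,\dots,x_n$ be i.i.d.\ samples from a probability space $(\mathcal X,\mathcal P)$, and let $k\colon\mathcal X\times\mathcal X\to\mathbb R$ be symmetric and measurable. We do not require $k$ to be positive semi-definite. Let $\bK$ be the $n\times n$ matrix with entries $k(x_i,x_j)$, let $\bD$ be its off-diagonal part, and put
\[
G_{ij}=\E_z[k(x_i,z)k(z,x_j)],\qquad
h(x)=\E_z k(x,z),\qquad
R=\max_{1\le j\le n}\sum_{i<j}k(x_i,x_j)^2 .
\]
We assume that $\E k(x_1,x_2)^2<\infty$, since otherwise $\E G_{11}=\infty$ and the upper bounds are vacuous. We also assume that $n\ge2$, since \eqref{eq:krm} below is trivial for $n=1$.

\begin{theorem}[Kernel matrix upper bound]\label{thm:upper}
In this setting,
\begin{equation}\label{eq:main}
\E\|\bD\|^2\le 20\,\big(n\E\|\bG\|+\log n\,\E R\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:krm}
\begin{aligned}
\E\|\bK\|\lesssim{}&\E\max_{1\le i\le n}|k(x_i,x_i)|+n\sqrt{\log n\,\E h(z)^2}\\
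&+\sqrt{n\log n\,\E\|\bG\|}+\log n\,\sqrt{n\E\max_{1\le i\le n}\big(k(z,x_i)-h(z)\big)^2}.
\end{aligned}
\end{equation}
\end{theorem}

Inequality \eqref{eq:krm} is exactly \cite[Theorem 1]{krm}. The first two steps of the proof hold for every realization of the sample, and probability enters only in the third.

\begin{proof}
Write $\bD=\bU+\bU^\top$ with $\bU$ strictly upper triangular. The $j$-th column $\bv_j$ of $\bU$ has entries $k(x_i,x_j)\mathbf 1\{i<j\}$, so $R=\max_j\|\bv_j\|^2$. Fix an integer $p\ge2$, and for $0\le j\le n$ define
\[
\bS_j=\sum_{i\le j}\bv_i\bv_i^\top,\qquad N_j=(\tr\bS_j^p)^{1/p}.
\]
Since $\bS_n=\bU\bU^\top$, we have $\|\bD\|^2\le4\|\bS_n\|\le4N_n$. It therefore suffices to bound $\E N_n$.

\paragraph{Adding one column:}
We claim that for every positive semi-definite matrix $\bS$ and every vector $\bv$,
\begin{equation}\label{eq:one}
\tr(\bS+\bv\bv^\top)^p\le\tr\bS^p+ep\,\bv^\top\bS^{p-1}\bv+(p\|\bv\|^2)^p.
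\end{equation}
Write $\bv=\sqrt r\,\bu$ with $\|\bu\|=1$, and let $\mu=(\bu^\top\bS^{p-1}\bu)^{1/(p-1)}$. In an eigenbasis of $\bS$, the number $\bu^\top\bS^t\bu=\sum_iu_i^2\lambda_i^t$ is the $t$-th moment of a nonnegative random variable. By Jensen's inequality, it lies in $[0,\mu^t]$ for $0\le t\le p-1$.

Now multiply out $(\bS+r\bu\bu^\top)^p$. By cyclicity, a term with exactly $m\ge1$ factors $r\bu\bu^\top$ has trace
\[
r^m(\bu^\top\bS^{t_1}\bu)\cdots(\bu^\top\bS^{t_m}\bu)\le r^m\mu^{p-m},
\]
where $t_1,\dots,t_m$ are nonnegative integers with sum $p-m$. There are $\binom pm$ such terms, so
\[
\tr(\bS+\bv\bv^\top)^p-\tr\bS^p\le(\mu+r)^p-\mu^p.
\]
If $\mu\le(p-1)r$, the right side is at most $(pr)^p$. Otherwise $\mu+r\le(1+\frac1{p-1})\mu$, and the right side is at most $pr(\mu+r)^{p-1}\le epr\mu^{p-1}=ep\,\bv^\top\bS^{p-1}\bv$. This proves \eqref{eq:one}.

\paragraph{Adding all the columns:}
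Let $\bW_j=(\bS_{j-1}/N_{j-1})^{p-1}$, with $\bW_j=\bm0$ if $\bS_{j-1}=\bm0$. Put $a_j=e\,\bv_j^\top\bW_j\bv_j\ge0$ and $b=pR$. Then \eqref{eq:one} gives
\[
N_j^p\le N_{j-1}^p+pN_{j-1}^{p-1}a_j+b^p\le(N_{j-1}+a_j)^p+b^p.
\]
With $A_j=a_1+\dots+a_j$, it follows by induction from $N_0=0$ that
\begin{equation}\label{eq:all}
N_j\le A_j+j^{1/p}b.
\end{equation}
Indeed, the induction hypothesis and the triangle inequality for the $\ell_p$ norm on $\mathbb R^2$ give
\[
N_j\le\big\|\big(A_j+(j-1)^{1/p}b,\ b\big)\big\|_p\le A_j+\big\|\big((j-1)^{1/p}b,\ b\big)\big\|_p=A_j+j^{1/p}b.
\]

\paragraph{Taking expectations:}
The matrix $\bW_j$ is positive semi-definite, depends only on $x_1,\dots,x_{j-1}$, and vanishes outside its leading $(j-1)\times(j-1)$ block. H\"older's inequality, applied to the eigenvalues of $\bS_{j-1}$, gives $\tr\bW_j\le n^{1/p}$. Since $x_j$ is independent of the earlier samples and has the law of $z$, almost surely
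\begin{equation}\label{eq:mean}
\E_{x_j}\big[\bv_j^\top\bW_j\bv_j\big]=\sum_{i,i'<j}(\bW_j)_{ii'}G_{ii'}=\tr(\bW_j\bG)\le n^{1/p}\|\bG\|.
\end{equation}
Averaging over the whole sample gives $\E a_j\le e\,n^{1/p}\E\|\bG\|$. Hence, by \eqref{eq:all},
\[
\E\|\bD\|^2\le4\E N_n\le4n^{1/p}\big(en\E\|\bG\|+p\E R\big).
\]
Take $p=\lceil2\log n\rceil$, so that $2\le p\le3\log n$ and $n^{1/p}\le\sqrt e$. Since $4e^{3/2}<12\sqrt e<20$, this proves \eqref{eq:main}.

\paragraph{Bounding $R$:}
Let $M=\E\max_{i\le n}(k(z,x_i)-h(z))^2$. Moving the maximum inside the sum gives
\[
\E R\le\sum_{i<n}\E\max_{j>i}k(x_i,x_j)^2\le n\E\max_{j\le n}k(z,x_j)^2\le2n\E h(z)^2+2nM.
\]
We also have $\|\bK\|\le\max_i|k(x_i,x_i)|+\|\bD\|$ and $\E\|\bD\|\le(\E\|\bD\|^2)^{1/2}$. So \eqref{eq:main} yields
\[
\E\|\bK\|\le\E\max_i|k(x_i,x_i)|+\sqrt{40\,n\log n\,\E h(z)^2}+\sqrt{20\,n\E\|\bG\|}+\sqrt{40\,nM\log n}.
\]
As $n\ge2$, each term is at most a constant times the corresponding term of \eqref{eq:krm}.
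\end{proof}

\subsection{Lower bound}
Both quantities on the right side of \eqref{eq:main} are necessary, and this too can be seen directly.

\begin{theorem}[Kernel matrix lower bound]\label{thm:lower}
In the setting of Theorem~\ref{thm:upper},
\[
\E\|\bD\|^2\ge\max\Big\{\frac n6\E\|\bG\|,\ \E R\Big\}.
\]
\end{theorem}
\begin{proof}
The norm of $\bD$ is at least that of any of its columns, so $\|\bD\|^2\ge R$. Next, partition $\{1,\dots,n\}$ into sets $I$ and $J$, each of size at least $n/3$, and denote submatrices by subscripts. Given $(x_i)_{i\in I}$, the matrix $\bD_{IJ}\bD_{IJ}^\top$ has mean $|J|\,\bG_{II}$. By Jensen's inequality,
\[
\E\|\bD\|^2\ge\E\|\bD_{IJ}\bD_{IJ}^\top\|\ge\frac n3\E\|\bG_{II}\|,
\]
and the same holds with $I$ and $J$ exchanged. Since $\bG$ is a Gram matrix in $L^2(\mathcal P)$, we can write $\bG=\bF^\top\bF$. Splitting the columns of $\bF$ according to $I$ and $J$ gives $\|\bG\|=\|\bF_I\bF_I^\top+\bF_J\bF_J^\top\|\le\|\bG_{II}\|+\|\bG_{JJ}\|$. Averaging the two lower bounds finishes the proof.
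\end{proof}

The second moment matters here. The separate lower bound \cite[Theorem 2]{krm} asserts that $\E\|\bD\|\gtrsim\E\sqrt{n\|\bG\|}$ when $h=0$, and this needs a further hypothesis. To see why, take $k(x,y)=xy$, and let $x_i$ equal $\pm1$ with probability $\varepsilon/2$ each and $0$ otherwise. Then $h=0$ and $\E\|\bD\|\le n^2\varepsilon^2$, whereas $\E\sqrt{\|\bG\|}\ge\E\sqrt{G_{11}}=\varepsilon^{3/2}$. Letting $\varepsilon\to0$ rules out a universal constant. The first-moment statement does follow from Theorem~\ref{thm:lower} whenever $\E\|\bD\|^2\lesssim(\E\|\bD\|)^2$.

\section{An application of Theorem~\ref{thm:upper}}
It can be convenient to use \eqref{eq:main} directly, as we illustrate on the Gegenbauer kernels of \cite[Corollary 1]{krm}. Let $\mathcal P$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, with $d\ge3$. Let $k(x,y)=Q^{(d)}_\ell(\langle x,y\rangle)$ be the Gegenbauer kernel of fixed degree $\ell\ge1$, normalized by $k(x,x)=1$, and let $B\asymp d^\ell$ be the dimension of the space of spherical harmonics of degree $\ell$.

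We use two standard facts. First, $k(x,\cdot)$ is a spherical harmonic of degree $\ell$, and $\E_z[k(x,z)k(z,y)]=k(x,y)/B$ (see \cite{gmmm}). Second, every spherical harmonic $f$ of degree $\ell$ satisfies $\E f(z)^4\le9^\ell(\E f(z)^2)^2$ \cite{beckner}.

\begin{corollary}[Operator norm of Gegenbauer matrices]\label{cor:gegenbauer}
There is a constant $C_\ell$, depending only on $\ell$, such that
\[
\E\|\bD\|\le C_\ell\Big(nd^{-\ell}+\sqrt{nd^{-\ell}\log n}\Big).
\]
\end{corollary}
\begin{proof}
Given $x_j$, the quantity $\|\bv_j\|^2$ is a sum of $j-1$ independent terms, each with mean $1/B$ and variance at most $9^\ell/B^2$. Its conditional mean does not depend on $x_j$, so $\Var(\|\bv_j\|^2)\le9^\ell n/B^2$. Therefore
\[
\E R\le\frac nB+\Big(\sum_{j=1}^n\Var(\|\bv_j\|^2)\Big)^{1/2}\le(1+3^\ell)\frac nB.
\]
Let $D=(\E\|\bD\|^2)^{1/2}$, which is finite. Since $\bG=(\bm I+\bD)/B$, inequality \eqref{eq:main} gives
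\[
D^2\le\frac{20n}{B}\big(1+D+(1+3^\ell)\log n\big).
\]
Solving for $D$ proves the claim.
\end{proof}

\end{document}
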